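# Single-Resource Allocation LPs in $O(\log\log A)$ Map-Reduce Rounds, and a Tight Bound for Slates

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how many Map-Reduce rounds are needed to solve the allocation LPs of online advertising when the traffic per round is near-linear in the number $A$ of advertisers. Suppose each edge joins an impression type to a single budget, with arbitrary revenue and consumption, as in Ad-Display and first-price AdWords. We compute a $(1-\epsilon)$-optimal solution, with high probability, in $O(\epsilon^{-2}\log\log A)$ rounds. This bound depends on neither the width nor the number of impression types. The traffic is $A$ times a polylogarithm of the input size and $1/\epsilon$.

For general slates no such bound is possible. If an edge may draw on $\log A$ budgets, every algorithm that leaves the data in place and sends $A\,\mathrm{polylog}\,A$ bits per machine per round needs $\Omega(\log A/\log\log A)$ rounds, even on inputs of polynomial size. This is tight at constant accuracy when there are at most $A$ impression types.

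## 1. Introduction

An ad network must divide an enormous volume of impressions among far fewer advertisers, each with a limited budget. The standard tool is a linear program with a constraint for each of $I$ impression types and each of $A$ advertisers. At web scale this program is stored on many machines, and the number of Map-Reduce rounds largely determines the cost of solving it.

Bateni, Ciocan, Farias and Mirrokni designed a multiplicative weights solver for the lop-sided case $I\gg A$. It carries one weight per advertiser from round to round. Its stated bound is $O(\rho\,\epsilon^{-2}\log A)$ rounds, where the width $\rho$ can be of order $I$. Their work leaves a basic question: with a global state of size about $A$, how many rounds are really needed? We show that the answer depends on how many budgets a single allocation can touch. Our contributions are the following.

1. **One budget per edge.** We give a randomized algorithm that takes $O(\epsilon^{-2}\log\log A)$ rounds (Theorem 1). It removes the width and improves the dependence on $A$ exponentially. Its traffic per round is $A$ times a polylogarithm of the input size and $1/\epsilon$. If every impression type has polylogarithmically many edges, $O(\epsilon^{-2})$ rounds suffice. The algorithm extends to pages with $k$ slots whose payments are additive, at the cost of a factor $k^2$ in rounds and $k$ in traffic (Corollary 1).

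2. **A reduction to constant accuracy.** For any packing LP with boundedly many nonzeros per column, $O(\epsilon^{-2})$ constant-factor solves give a $(1-\epsilon)$-optimal solution (Lemma 2). The number of solves is independent of the dimensions and of the coefficients.

3. **General slates.** Suppose the data stay in place and each machine sends at most $sA$ bits per round, where $s$ lies between a polylogarithm and a small power of $A$. Then slates of up to $\log A$ advertisers require $\Omega(\log A/\log s)$ rounds on inputs of polynomial size (Theorem 2). A sampling algorithm matches this at constant accuracy when $I\le A$ (Corollary 2).

The results have two limits. They do not settle the case of a constant number $k\ge2$ of budgets per edge, which includes multi-slot generalized second price (GSP) auctions. Also, the lower bound does not apply to programs that reshuffle the whole input between machines.

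### 1.1. Literature Review

**Distributed Allocation and Packing.** Width-independent solvers handle every packing LP in a polylogarithmic number of rounds (Luby and Nisan [1993], Awerbuch and Khandekar [2008]). Diakonikolas and Kornowski [2026] need only $O(\epsilon^{-1}\log^2(\mathrm{size}/\epsilon))$ matrix-vector products. For unweighted allocation, Agrawal et al. [2018] need $O(\epsilon^{-2}\log(A/\epsilon))$ rounds. At constant accuracy, Łącki et al. [2025] need $\tilde O(\sqrt{\log\lambda})$ rounds with sublinear memory on graphs of arboricity $\lambda$.

**Round Compression.** With memory near-linear in the number $n$ of vertices, approximate matchings can be found in $O(\log\log n)$ rounds (Ghaffari et al. [2018] and Assadi et al. [2019], following Czumaj et al. [2018]). The closest results to Theorem 1 are:

- $O(\epsilon^{-2}\log\log n)$ rounds for unweighted bipartite matching (Assadi et al. [2021]);
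- $\mathrm{poly}(1/\epsilon)\log\log n$ rounds for weighted bipartite matching (Liu et al. [2023]);
- $O(\log\log n)$ rounds for weighted $b$-matching at constant accuracy (Ghaffari et al. [2022]).

All three assume unit consumption, which excludes dollar budgets. They also use memory proportional to $A+I$. We know of no doubly logarithmic bound for the AdWords or generalized assignment LP.

From this line of work we borrow the idea of doubling edge values and replaying many doublings on a vertex sample; see also Assadi [2017a] and Assadi et al. [2025]. Our outer loop is the method of Frank and Wolfe [1956], with an approximate oracle scaled up as in Carr and Vempala [2002]. Ahn and Guha [2013] gave a size-independent outer loop for matchings. Discarding low-value load is the free disposal idea of Feldman et al. [2009]. The new ingredients are a penalty that is smooth in a scale-free norm, and a sampling scheme whose size depends on the small side of the graph.

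**Lower Bounds on Interaction.** Dobzinski et al. [2014], Alon et al. [2015], Braverman and Oshman [2017] and Assadi [2017b] prove round lower bounds for auctions in which every bidder's message is charged separately. Assadi and Khanna [2018] do so for maximum coverage. We use their idea of hiding one useful subinstance among look-alikes. Theorem 2 concerns explicit sparse LPs, with enough bandwidth for each machine to send a complete basic solution in every round.

## 2. Allocation Programs and Their Cost in Rounds

We use the formulation of Bateni et al. There are $E$ edges, and edge $e$ belongs to impression type $i(e)$.

**Demand:** Type $i$ has $D_i>0$ impressions.

**Resources:** Resource $a$ has budget $B_a>0$. One unit along edge $e$ consumes $c_{a,e}\ge0$ of it.

**Revenues:** One unit along edge $e$ earns $p_e>0$.

The program is

$$
\mathrm{OPT}=\max_{x\ge0}\Big\{\sum_e p_ex_e:\ \ \sum_e c_{a,e}x_e\le B_a\ \ \forall a,\qquad \sum_{e:\,i(e)=i}x_e\le D_i\ \ \forall i\Big\}.\tag{1}
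$$

We discard types and resources that have no edges. Throughout, $0<\epsilon<1/2$ and $N=E/\epsilon$.

**Rounds:** The impression types are divided arbitrarily among workers. Each type is stored with all its edges, and workers keep their state between rounds. In one round:

1. A master broadcasts a message.
2. Each worker replies with a table of numbers and a list of records.
3. The master receives the entrywise sum or maximum of the tables, and the union of the lists.

The *bandwidth* is the largest length, in words, of the broadcast, the table or the union of the lists. A word holds one number. At the end, each worker outputs $x$ on its own edges.

When $E$ is polynomial in $A$, constant-depth broadcast and aggregation trees implement such a round on machines with memory proportional to the bandwidth. In that case Theorem 1 also holds in the standard massively parallel model.

### 2.1. Applicability

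We call (1) *single-resource* if each edge is a distinct pair $(i,a)$ and consumes no resource other than $a$. Let $d\le A$ be the largest number of edges of one type.

**Ad-Display** is the case $c_{a,e}=1$. **First-price AdWords** is the case $c_{a,e}=p_e$. Arbitrary coefficients give the **generalized assignment** LP.

**Single-slot GSP** is also single-resource. The price setter consumes nothing, and a lower price setter can be replaced by the next-highest bidder with a smaller $x_e$.

A general edge is a **slate**, and may consume several resources. Slates are the subject of Section 4.

## 3. Map-Reducing the Single-Resource LP

The algorithm has the following outline.

1. Normalize the program and start from $x=0$.
2. Compute the gradient $g$ of a penalized revenue at $x$.
3. Solve the program with revenues $g$ to constant accuracy. We call this problem Coarse$(g)$. Section 3.1 solves it by doubling, and Section 3.3 compresses the doubling into few rounds.
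4. Move $x$ toward this solution and return to step 2. After $O(\epsilon^{-2})$ iterations, trim the excess load (Section 3.2).

**Normalization.** Call the constraints *nodes*, and write $v\in e$ if edge $e$ belongs to constraint $v$. A single-resource edge has two nodes.

Divide each constraint by its right-hand side. Rescale each variable so that its largest coefficient is 1. Using one round, rescale the objective so that $\max_e p_e=1$. Now every feasible $x$ has $x_e\le1$, and $\mathrm{OPT}\ge1$.

Put $\eta=1/N$. Delete the edges with $p_e<\eta$, which loses at most $\epsilon\,\mathrm{OPT}$. Raise each coefficient $c_{v,e}$ with $v\in e$ to at least $\eta$, which loses a factor of at most $1+\epsilon$. It therefore suffices to treat

$$
\max_{x\ge0}\ p\cdot x\quad\text{s.t.}\quad\sum_{e\ni v}c_{v,e}x_e\le1\ \ \forall v,
\qquad p_e,\,c_{v,e}\in[\eta,1],\quad\max_{v\in e}c_{v,e}=1.\tag{2}
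$$

We call the left side of constraint $v$ its *load*. The optimum of (2) is still at least 1, and in Section 3.2 we denote it by OPT.

Given revenues $g_e\in[\eta,1]$, the *class* $\lambda_{v,e}$ of $e$ at $v$ is the least power of two that is at least $g_e/c_{v,e}$. Thus

$$
g_e\le\lambda_{v,e}\,c_{v,e}<2g_e.\tag{3}
$$

All classes lie in the set $\Lambda$ of powers of two in $[\eta,2/\eta]$, which has size $O(\log N)$. The *profile* of node $v$ is

$$
L_v(\lambda;x)=\sum_{e\ni v:\ \lambda_{v,e}\ge\lambda}c_{v,e}x_e\qquad(\lambda>0).
$$

### 3.1. Solving Coarse(g)

The input is a set $F$ of edges with revenues $g_e\in[\eta,1]$. Let $\mathrm{opt}(g)$ be the maximum of $g\cdot x$ over feasible $x$ supported on $F$. A *$\beta$-coarse solution* is a vector $\hat x\ge0$ supported on $F$, with all loads at most $\beta$ and with $g\cdot\hat x\ge\mathrm{opt}(g)$.

The following procedure keeps a price $y_v\in\{0\}\cup\Lambda$ at each node. An edge of $F$ is *live* if $\lambda_{v,e}>y_v$ at both of its nodes. Initially $x=0$ and $y=0$.

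Let $t$ run through the powers of two, starting from the largest one not exceeding $1/(8E)$ and ending at 1. Step $t$ has two parts.

1. Add $t$ to $x_e$ for every live edge $e$.
2. Each node $v$ obtains an estimate of $L_v(\lambda;x)$ for every $\lambda\in\Lambda$ with $\lambda>y_v$. If some estimate is at least $1/2$, it raises $y_v$ to the largest such $\lambda$.

A run is *accurate* if every estimate has error at most $1/4$.

**Lemma 1.** *After step $t$ of a run that has been accurate so far, every node $v$ satisfies*

$$
\sum_{\text{live }e\ni v}c_{v,e}<\frac{3}{4t}.\tag{4}
$$

*At the end of an accurate run, delete each edge with $\lambda_{v,e}\le y_v/256$ at one of its nodes, and multiply the rest of $x$ by 32. The result is an 800-coarse solution.*

*Proof.* Prices and profiles never decrease. By accuracy, after each step we have

$$
L_v(\lambda;x)<\tfrac34\ \text{ for }\lambda\in\Lambda,\ \lambda>y_v,\qquad\qquad L_v(y_v;x)\ge\tfrac14\ \text{ if }y_v>0.\tag{5}
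$$

An edge that is live after step $t$ has $x_e\ge t$ and has class above $y_v$. This gives (4). Consequently the next step adds at most $3/2$ to any load. The first step adds at most $1/8$.

Edges of class $\lambda$ at $v$ grow only in steps that begin with $y_v<\lambda$. Before the last such step their load is below $3/4$. Hence *each class contributes at most 3 to the final load of $v$*.

Every edge has coefficient 1 at one of its nodes, so by (4) no edge is live after step $t=1$. By (3), each edge then has a node with $c_{v,e}y_v\ge g_e$. So $y$ is dual feasible, and $Y=\sum_vy_v\ge\mathrm{opt}(g)$.

By (5) and (3), whenever $y_v>0$,

$$
y_v/4\le y_vL_v(y_v;x)\le2\sum_{e\ni v}g_ex_e .
$$

Summing over nodes gives $g\cdot x\ge Y/16$.

The edges of class $\lambda$ at $v$ earn at most $3\lambda$. The deletions at $v$ therefore cost at most $6y_v/256<y_v/32$, and revenue at least $Y/32$ remains.

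The remaining load of $v$ comes from classes above $y_v$ and from at most eight other classes. It is below $3/4+24<25$. Multiplying by 32 finishes the proof. ■

### 3.2. Updating the Allocation

In this section, classes and profiles are taken with respect to the true revenues $p$, and each edge may have up to $\kappa$ nodes. Define the concave function

$$
G(x)=p\cdot x-\frac1{4\epsilon}\sum_v\int_0^\infty\big(L_v(\lambda;x)-1\big)_+^2\,d\lambda .
$$

Its partial derivatives are

$$
g_e=p_e-\frac1{2\epsilon}\sum_{v\in e}c_{v,e}\int_0^{\lambda_{v,e}}\big(L_v(\lambda;x)-1\big)_+\,d\lambda\ \le\ 1.\tag{6}
$$

Integrating over $\lambda$ weights each node's overload by the revenue at stake there. As a result, the curvature of $G$ can be bounded in terms of OPT alone.

Start from $x^0=0$. In iteration $n\ge0$, let $g=\nabla G(x^n)$ and $F=\{e:g_e\ge\eta\}$. Find a $\beta$-coarse solution $\hat x$ and set

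$$
x^{n+1}=(1-\gamma_n)x^n+\gamma_n\hat x,\qquad\gamma_n=\frac2{n+2}.
$$

**Lemma 2.** *For $n\ge4\kappa\beta^2/\epsilon^2$, the vector $x^n$ can be trimmed to a feasible solution of (2) with revenue at least $(1-3\epsilon)\mathrm{OPT}$. The trimming of an edge depends only on the profiles of its nodes.*

*Proof.* Let $\|x\|^2=\sum_v\int_0^\infty L_v(\lambda;x)^2\,d\lambda$. Suppose $x\ge0$ has all loads at most $\beta$. Then $p\cdot x\le\beta\,\mathrm{OPT}$, so by (3),

$$
\|x\|^2\le\beta\sum_v\int_0^\infty L_v(\lambda;x)\,d\lambda=\beta\sum_v\sum_{e\ni v}\lambda_{v,e}c_{v,e}x_e\le2\kappa\beta^2\,\mathrm{OPT}.
$$

This applies to both $\hat x$ and $x^n$. Their profiles are nonnegative, so $\|\hat x-x^n\|^2\le4\kappa\beta^2\,\mathrm{OPT}$.

The derivative of $u\mapsto(u-1)_+^2$ is 2-Lipschitz. Hence

$$
G(x+\Delta)\ge G(x)+\nabla G(x)\cdot\Delta-\|\Delta\|^2/(4\epsilon).
$$

Let $x^*$ be optimal, so that $G(x^*)=\mathrm{OPT}$. Edges outside $F$ contribute at most $\eta E\le\epsilon\,\mathrm{OPT}$ to $g\cdot x^*$. Together with concavity, this gives

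$$
g\cdot(\hat x-x^n)\ \ge\ g\cdot(x^*-x^n)-\epsilon\,\mathrm{OPT}\ \ge\ (1-\epsilon)\mathrm{OPT}-G(x^n)\ =:\ \delta_n .
$$

Therefore $\delta_{n+1}\le(1-\gamma_n)\delta_n+\gamma_n^2C$, where $C=\kappa\beta^2\,\mathrm{OPT}/\epsilon$. By induction, $\delta_n\le4C/(n+2)$ for $n\ge1$. For the stated $n$ we get $G(x^n)\ge(1-2\epsilon)\mathrm{OPT}$.

To trim, each node keeps its classes in decreasing order up to total load $1+\epsilon$, keeping a fraction of the last one. Each edge keeps the smallest fraction allowed by any of its nodes.

Among the classes at least $\lambda$, node $v$ removes load $(L_v(\lambda;x^n)-1-\epsilon)_+$. By (3), the revenue it removes is at most the integral of this quantity over $\lambda$. Since $(u-\epsilon)_+\le u_+^2/(4\epsilon)$ for all $u$, the remaining revenue is at least $G(x^n)$. Dividing by $1+\epsilon$ gives the claim. ■

### 3.3. Running the Algorithm in Few Rounds

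The procedure of Section 3.1 has $J=O(\log N)$ steps. We now carry out many steps at once. The parameter $s\ge8$ trades bandwidth for rounds.

**Lemma 3.** *For a single-resource program, an accurate run can be carried out in $O(\log(2+\log d/\log s))$ rounds with bandwidth $O(sA\log^9N)$. The failure probability is at most $N^{-c}$, for any desired constant $c$.*

*Proof.* We may assume that $s$ is a power of two.

*Initial steps.* Let $\sigma_0$ be the largest power of two not exceeding $1/(8d)$. Through step $\sigma_0$ we use exact profiles as the estimates. Every impression load stays at most $1/4$, so impression prices stay zero. The evolution of resource $a$ then depends only on the sum of its coefficients in each class. The master collects these sums, runs the steps and broadcasts the price histories.

*Phases.* Suppose step $\sigma=2^{-j}$ has been completed, with $j\ge1$. The next phase runs all steps with $\sigma<t\le\sigma'$, where

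$$
\sigma'=2^{-j'},\qquad j'=\max\Big\{0,\Big\lceil\frac{2j-\log_2s}{3}\Big\rceil\Big\}.
$$

Then $\sigma'^3/\sigma^2\le s$ and $j'\le2j/3$. Moreover, $j'=0$ once $2j\le\log_2s$. So there are $O(\log(2+\log d/\log s))$ phases. At the start of a phase, the master knows the exact resource profiles and each worker knows those of its own types.

*Estimates.* Let $K$ be an integer equal to a large constant times $\log^3N$, up to rounding. For each step $t$ of the phase, draw independent uniform variables in $[0,1]$: one variable $U_{a,t}$ for each resource, and one variable $U_{e,t}$ for each edge. Let $e=(i,a)$ be live at the start of the phase. We say that

- $e$ is a *$t$-probe of $i$* if $U_{a,t}\le Kt\,c_{i,e}$;
- $e$ is a *$t$-probe of $a$* if $U_{e,t}\le Kt\,c_{a,e}$.

A $t$-probe of $v$ has weight $\max\{t\,c_{v,e},1/K\}$, so its expected contribution is $t\,c_{v,e}$.

Node $v$ estimates the increase of $L_v(\lambda;x)$ in step $t$ by the total weight of its $t$-probes that are live at the start of step $t$ and have class at least $\lambda$. It adds these estimates to its exact profile from the start of the phase. This defines the run at every node.

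*Accuracy.* Condition on all earlier steps, and suppose they were accurate. This fixes the live edges, while the variables of step $t$ are still independent and uniform. Distinct edges at one node use distinct variables. For an impression type, this is because its edges lead to distinct resources.

Each estimated increase is therefore unbiased. Apart from deterministic terms, it is a sum of independent terms in $[0,1/K]$, and by (4) its mean is at most $3/2$. By Bernstein's inequality, its error exceeds $1/(4J)$ with probability at most $2e^{-K/(64J^2)}$. A union bound over nodes, classes and steps shows that the run is accurate with the required probability.

*Three rounds per phase.* Let $R$ be the set of resources $a$ with $U_{a,t}\le Kt$ for some step $t$ of the phase. Since $c_{i,e}\le1$, every probe of an impression type ends in $R$. The *record* of type $i$ consists of its price, its profile and all its probes.

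1. The master broadcasts the variables $U_{a,t}$. For each probe $e=(i,a)$ of a resource $a\in R$, the worker holding $e$ sends it together with the record of $i$. These data form a closed system: every probe of a resource in $R$ leads to a type whose record was sent, and every probe of such a type leads back to $R$. The master replays the whole phase on this system.

2. The master broadcasts the price histories of $R$. From these, each worker computes the price histories of all its types. For each triple $(a,\lambda,t)$, it reports the total weight of the $t$-probes of $a$ that have class $\lambda$ at $a$ and satisfy $\lambda_{i,e}>y_i$ at the start of step $t$. The sums of these tables determine the price histories of all resources.

3. The master broadcasts these histories. The workers update $x$ and report the exact resource profiles.

*Bandwidth.* The broadcasts and tables have $O(A|\Lambda|J)$ entries. It remains to bound the records in round 1.

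By (4), each node has at most $2K\sigma'/\sigma$ probes in expectation. The expected size of $R$ is at most $2K\sigma'A$. Both bounds are $\Omega(K)$, because $\sigma'>\sigma\ge\sigma_0>1/(16A)$. By Chernoff bounds, none of these counts exceeds twice its bound, except with probability $N^{-c}/2$.

A record then has size $O(K\sigma'/\sigma)$, and the total sent in round 1 is

$$
O\Big(K\sigma'A\cdot\frac{K\sigma'}{\sigma}\cdot\frac{K\sigma'}{\sigma}\Big)=O(K^3sA).\qquad■
$$

**Theorem 1.** *Consider a single-resource program with at most $d$ edges per impression type, and let $s\ge8$. A feasible solution with revenue at least $(1-\epsilon)\mathrm{OPT}$ can be found, with probability at least $1-1/N$, in*

$$
O\Big(\epsilon^{-2}\log\Big(2+\frac{\log d}{\log s}\Big)\Big)
$$

*rounds with bandwidth $O(sA\log^9N)$. In particular, $O(\epsilon^{-2}\log\log A)$ rounds suffice with bandwidth $O(A\log^9N)$.*

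*Proof.* Apply Lemma 2 with $\kappa=2$ and $\beta=800$. The resource profiles take $O(A\log N)$ words. Once they have been collected and broadcast, each worker can evaluate (6) on its own edges, and at the end it can trim them. Lemmas 1 and 3 supply the coarse solutions, and a union bound covers the $O(\epsilon^{-2})$ calls.

Including the normalization, the revenue is at least $(1-5\epsilon)\mathrm{OPT}$. Replace $\epsilon$ by $\epsilon/5$. ■

Several slots are harmless if payments are additive. Let $x_{i,l,a}$ be the amount of type $i$ on which advertiser $a$ fills slot $l\in[k]$, with arbitrary revenue and arbitrary consumption of budget $a$. Besides the budget constraints, impose the slot constraints $\sum_ax_{i,l,a}\le D_i$ and the pair constraints $\sum_lx_{i,l,a}\le D_i$.

By the Birkhoff–von Neumann theorem, this program is equivalent to (1) with one slate for each partial assignment of distinct advertisers to slots. Let $E$ now count the variables $x_{i,l,a}$.

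**Corollary 1.** *This program can be solved to accuracy $1-\epsilon$, with probability at least $1-1/N$, in $O(k^2\epsilon^{-2}\log\log A)$ rounds with bandwidth $O(kA\log^9N)$.*

*Proof.* After normalization, each variable has the same coefficient in its slot constraint and its pair constraint. For each slot $l$ in parallel, drop the pair constraints and find an 800-coarse solution on the variables of that slot. This is a single-resource problem.

The sum of the $k$ solutions has value at least $\mathrm{opt}(g)$, and all its loads are at most $800k$. Apply Lemma 2 with $\kappa=3$. The slot and pair profiles are local to the workers. ■

## 4. The Round Complexity of General Slates

The lower bound holds in a stronger model than that of Section 2. Every worker reads all earlier replies in full, and only the length of each reply is limited. Logarithms are now to base 2.

**Theorem 2.** *Let $Q$ be a sufficiently large integer, and let $1\le k\le Q$ and $A\ge Q^6$ be integers. There is a family of instances of (1), divided among $Q^4$ workers, with the following properties.*

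1. *All data lie in $\{0,1\}$. There are at most $A$ resources and at most $A$ types. Each type has $Q^k$ edges, and each edge consumes $k$ resources.*
2. *Suppose each worker sends at most $QA$ bits per round. Any randomized algorithm that, on every instance of the family, outputs a feasible solution of revenue at least $\mathrm{OPT}/Q$ with probability at least $1/2$ uses more than $k/54-2$ rounds.*

We prove this in two stages. First we study one small instance under short messages. Then we show that many independent copies dilute long messages.

### 4.1. One Small Instance

Take $P=Q^4$ types and $k$ layers of $m=Q^5$ resources each. All demands and budgets are 1.

Type $i$ has a complete $Q$-ary tree $T_i$ of depth $k$. Each node at depth $t\ge1$ is labeled by a resource of layer $t$. Each leaf is an edge of revenue 1, which consumes one unit of every label on its path from the root.

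The labels are generated from a hidden *witness*

$$
W=(b_1,\dots,b_k;\ z^1,\dots,z^P).$$Here each $b_t$ is a list of $Q-1$ resources of layer $t$, and each $z^i$ is a root-to-leaf path. All entries are uniform and independent.

In $T_i$, the $Q-1$ siblings of the depth-$t$ node of $z^i$ receive the labels $b_t$, from left to right. All other labels are uniform and independent. We identify $z^i$ with its leaf.

Every leaf of $T_i$ other than $z^i$ consumes a resource in some list $b_t$. All such leaves together therefore earn at most $kQ$.

The leaves $z^i$ themselves have independent uniform labels. Let $n_i$ count the pairs $(i',t)$, with $i'\ne i$, such that $z^{i'}$ and $z^i$ have the same label in layer $t$. Putting $1/(1+n_i)$ on each $z^i$ is feasible, and $\mathsf E\,n_i\le kP/m\le1$. By Jensen's inequality, $\mathsf E\,\mathrm{OPT}\ge P/2$.

A good solution must therefore find the paths $z^i$. We show that each round reveals only a constant number of their levels.

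Write $W_t$ for $b_1,\dots,b_t$ together with the first $t$ steps of every path, so that $W_k=W$. For a value $w$ of $W_t$, let $\pi_w$ be the law of $W$ given $W_t=w$. Let $\mu^i_w$ be the law of $T_i$ given $W_t=w$.

Under $\mu_w^i$, all labels not fixed by $w$ are uniform and independent. Given $W_t=w$, we can also generate $(W,T_i)$ in the reverse order: draw $T_i$ from $\mu_w^i$, extend all paths uniformly and independently, and read $b_{t+1},\dots,b_k$ from $T_i$ along $z^i$.

Below, TV denotes total variation distance.

**Lemma 4.** *Fix $i$, a value $w$ of $W_t$, and $h\le k-t$. Let $\mathcal S$ be a set of trees with $\mu^i_w(\mathcal S)\ge2^{-\xi}$. Let $X$ be a function of $T_i$ that takes at most $2^\ell$ values. Let $\nu$ be the law of $(W,T_i)$ given $W_t=w$ and $T_i\in\mathcal S$, and write $W'=W_{t+h}$. Then*

$$
\mathsf E_\nu\,\mathrm{TV}\big(\nu(W\mid W',X),\ \pi_{W'}\big)\le\sqrt{(\xi+\ell)/Q^h}.
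$$

*Proof.* Under $\nu$, the tree $T_i$ is uniform on at least a $2^{-\xi}$ fraction of the support of $\mu_w^i$. The extensions of the paths remain uniform and independent of $T_i$.

There are $Q^h$ nodes $u$ at depth $t+h$ through which $z^i$ may pass. Let $T_u$ denote the labels strictly below $u$, and let $Z$ denote all labels that belong to none of the $T_u$.

Given $(Z,X)$, the entropy of $(T_u)_u$ falls short of its maximum by at most $\xi+\ell$. By subadditivity, the entropy deficits of the individual $T_u$, given $(Z,X)$, sum to at most $\xi+\ell$.

The node $u$ that $z^i$ passes through is uniform and independent of $T_i$. By Pinsker's inequality, the law of $T_u$ given $(u,Z,X)$ is at expected distance at most $\sqrt{(\xi+\ell)/Q^h}$ from uniform.

Now $W'$ is determined by $u$, $Z$ and the prefixes of the other paths. The rest of $W$ is obtained from $T_u$ and fresh uniform path extensions. If $T_u$ were uniform, $W$ would have law $\pi_{W'}$. Finally, conditioning only on $(W',X)$ cannot increase the expected distance, by convexity. ■

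**Lemma 5.** *Suppose $P$ workers, with worker $i$ holding $T_i$, run a deterministic protocol with $r$ rounds and messages of $\ell$ bits. Let $0<\theta<1$, and let the integer $h$ satisfy $rh\le k$ and $Q^h\ge r(\ell+\log(1/\theta))/\theta^4$. Then for each $i$, any function of the transcript equals $z^i$ with probability at most*

$$
Q^{rh-k}+6rP\theta .
$$

*Proof.* For a partial transcript $\Pi$, let $\mathcal S_i(\Pi)$ be the set of trees consistent with worker $i$'s messages in $\Pi$. Given $W$ and $\Pi$, the trees are independent, and $T_i$ has law $\mu^i_W$ conditioned on $\mathcal S_i(\Pi)$.

For a value $w$ of any $W_t$, let $\Gamma_i(w,\Pi)$ be the law of worker $i$'s next message when its tree is drawn from $\mu_w^i$ conditioned on $\mathcal S_i(\Pi)$. Define it arbitrarily if that event is null. In the real protocol, the next messages are independent draws from the laws $\Gamma_i(W,\Pi)$.

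Define an *ideal process* in which the messages of round $n$ are drawn instead from $\Gamma_i(W_{nh},\Pi)$. Its transcript after $n$ rounds is independent of $W$ given $W_{nh}$. It therefore identifies $z^i$ with probability at most $Q^{rh-k}$. We show that the two processes can be coupled so that they differ with probability at most $6rP\theta$.

After $n$ rounds of the ideal process, put $w=W_{nh}$. Treating $\Pi$ as fixed, let $\nu_i$ be the law of $(W,T_i)$ given $W_{nh}=w$ and $T_i\in\mathcal S_i(\Pi)$. Call the state $(w,\Pi)$ *good* if, for every $i$,

- (a) $\mu^i_w(\mathcal S_i(\Pi))\ge(\theta2^{-\ell})^n$, and
- (b) the law of $W$ under $\nu_i$ is within $\theta$ of $\pi_w$ in total variation.

The initial state is good. Fix a good state with $n<r$, and fix a worker $i$. Let $X$ be its next message and let $W'=W_{(n+1)h}$. In the ideal process, $W$ has law $\pi_w$ given this state.

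Under $\nu_i$, the law of $X$ given $W$ is $\Gamma_i(W,\Pi)$, and its law given $W'$ is $\Gamma_i(W',\Pi)$. By (a) and Lemma 4,

$$
\mathsf E_{\nu_i}\mathrm{TV}\big(\nu_i(W\mid W',X),\ \pi_{W'}\big)\le\theta^2.\tag{7}
$$

*The real and ideal messages are close.* By convexity, (7) also holds with $X$ omitted. Bayes' rule and the triangle inequality then give

$$
\mathsf E_{\nu_i}\mathrm{TV}\big(\Gamma_i(W,\Pi),\Gamma_i(W',\Pi)\big)
=\mathsf E_{\nu_i}\mathrm{TV}\big(\nu_i(W\mid W',X),\ \nu_i(W\mid W')\big)\le2\theta^2 .
$$

By (b), the left side is at most $\theta+2\theta^2$ when $W$ has law $\pi_w$ instead.

*The next state is likely to be good.* Whether the next state satisfies (a) and (b) for worker $i$ depends only on $(W',X)$. Under $\nu_i$, condition (b) fails with probability at most $\theta$, by (7) and Markov's inequality.

Let $\mathcal S'_\chi$ be the set of trees in $\mathcal S_i(\Pi)$ that send the message $\chi$. If the pair $(w',\chi)$ violates (a), then

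$$
\nu_i(W'=w',X=\chi)=\pi_w(W'=w')\,\frac{\mu^i_{w'}(\mathcal S'_\chi)}{\mu^i_w(\mathcal S_i(\Pi))}\le\pi_w(W'=w')\,\theta2^{-\ell}.
$$

Summing over such pairs shows that (a) fails with probability at most $\theta$. By (b), the ideal law of $(W',X)$ is within $\theta$ of its law under $\nu_i$. So in the ideal process, worker $i$ spoils the next state with probability at most $3\theta$.

Couple the two processes with the same $W$, and couple their messages optimally as long as the transcripts agree and the state is good. Each worker in each round contributes at most $4\theta+2\theta^2\le6\theta$ to the failure probability. ■

### 4.2. Many Independent Copies

We use the rejection sampling lemma of Harsha et al. [2010]. Let $p$ and $q$ be distributions on a finite set, where the sender knows both and the receivers know $q$. With public randomness, the sender can transmit an exact sample from $p$ by a prefix-free message of expected length $O(D(p\|q)+1)$. Here $D$ is relative entropy. We write $\mathsf I$ for mutual information.

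*Proof of Theorem 2.* Take $M=\lfloor A/Q^6\rfloor$ independent copies of the small instance, on disjoint resources. Worker $i$ holds tree $T_i^j$ of every copy $j$. Property 1 is immediate, and $QA\le2MQ^7$.

Suppose an algorithm as in property 2 uses $r-1$ rounds, where $54r\le k-2$. Add a final round in which each worker names at most one leaf per copy, choosing leaf $e$ with probability $x_e$. A worker whose values in a copy do not form a sub-probability vector names nothing there. This message also has $O(MQ^7)$ bits.

The expected total of $x$ on the hidden leaves is at least $MP/(4Q)-MkQ$. So for uniform $i$ and $j$, worker $i$ names its hidden leaf in copy $j$ with probability at least

$$
\frac1{4Q}-\frac{kQ}{P}\ge\frac1{8Q}.\tag{8}
$$

Fix all coins so that (8) still holds.

Let $\Pi$ be the transcript, and let $\mathbf W$ be the list of all witnesses. The transcript has $O(rP\cdot MQ^7)=O(MQ^{12})$ bits. Given $\mathbf W$, all trees are independent, so for each $i$,

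$$
\sum_j\mathsf I(T_i^j;\Pi\mid\mathbf W)=O(MQ^{12}).
$$

One witness has entropy at most $Q^6$. Let $\mathbf W^{-j}$ denote the witnesses of the copies other than $j$. Then for uniform $j$,

$$
\mathsf I(T_i^j;\Pi\mid j,\mathbf W^{-j})=O(Q^{12}).\tag{9}
$$

We now build a protocol for one small instance. The workers draw $j$ and $\mathbf W^{-j}$ publicly, and treat their inputs as copy $j$. The trees of the other copies then act as independent private randomness.

Given the input trees and the transcript so far, the next messages are therefore independent. The law $p$ of worker $i$'s message depends only on $T_i^j$, the transcript so far and the public variables. Let $q$ be the law of the same message without conditioning on $T_i^j$. By the chain rule and (9), $\mathsf E\,D(p\|q)=O(Q^{12})$.

Send each message by rejection sampling. This preserves the joint law of the witness and the transcript, and each message has expected length $O(Q^{12})$. There are at most $Q^5$ messages. Cutting each one off at $Q^{20}$ bits thus changes the outcome with probability $O(Q^{-3})$.

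Fix the randomness again, and fix the best worker $i$. We obtain a deterministic protocol with $r$ rounds and messages of $Q^{20}$ bits, whose transcript identifies $z^i$ with probability at least $1/(8Q)-O(Q^{-3})$.

Apply Lemma 5 with $\ell=Q^{20}$, $\theta=Q^{-8}$ and $h=54$. It bounds this probability by $Q^{-2}+6Q^{-3}$, which is a contradiction for large $Q$. Hence $54r>k-2$, and $r-1>k/54-2$. ■

### 4.3. A Matching Algorithm

The matching upper bound is the reweighting method of Clarkson [1995], in the approximate form that Assadi [2024] used for matchings. We include the short argument.

**Proposition 1.** *Let $s\ge8$ and $n=A+I$. Any instance of (1) can be solved to accuracy $1-\epsilon$, with probability at least $1-1/N$, in $O(1+\epsilon^{-1}\log E/\log s)$ rounds. In each round, every worker sends one weight total, or the workers together send $O(\epsilon^{-1}sn\log(nN))$ edges.*

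*Proof.* Give every edge weight $w_e=1$, and let $Z$ denote the total weight. Repeat the following.

1. Sample each edge independently with probability $\min\{1,\,3sn\epsilon^{-1}\ln(nN)\,w_e/Z\}$.
2. The master solves the LP restricted to the sample, and broadcasts a basic optimal dual solution.
3. Multiply by $s$ the weight of every edge whose dual constraint is violated.

The sample size follows from a Chernoff bound. There are at most $(E+n)^n\le(nN)^n$ possible basic dual solutions. Consider one whose violated edges weigh at least $\epsilon Z/s$. The probability that none of these edges is sampled is at most $(nN)^{-3n}$. So, with the required probability, every iteration increases $Z$ by a factor of at most $1+\epsilon$.

Fix an optimal solution $x^*$. If the restricted optimum is below $(1-\epsilon)\mathrm{OPT}$, weak duality shows that the violated edges carry more than an $\epsilon$ fraction of the revenue of $x^*$. After $r$ such iterations, some edge has been violated at least $\epsilon r$ times. Hence $s^{\epsilon r}\le Ee^{\epsilon r}$, which bounds $r$. Output the best restricted solution. ■

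**Corollary 2.** *Let $c$ be a sufficiently large constant, let $\epsilon$ be constant, and let $\log^cA\le s\le A^{1/c}$. Consider instances with $I\le A$, $E\le A^2$, data of $O(\log A)$ bits, and at most $\log A$ resources per edge. If each worker may send $sA$ bits per round, the worst-case number of rounds needed for accuracy $1-\epsilon$ is $\Theta(\log A/\log s)$.*

*Proof.* For the lower bound, apply Theorem 2 with $Q=\lfloor s\rfloor$ and $k=\lfloor\log A/\log Q\rfloor$. For the upper bound, apply Proposition 1 with $\lfloor\sqrt s\rfloor$ in place of $s$. ■

## 5. Conclusions and Future Directions

With traffic near-linear in the number of advertisers, single-resource programs can be solved in $O(\log\log A)$ rounds at constant accuracy. Programs with logarithmic-size slates can need $\Omega(\log A/\log\log A)$ rounds when the data stay in place. We have not optimized constants or logarithmic factors. Two questions remain.

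(i) *A constant number of slots.* Lemma 2 already applies to this case, so only a constant-factor solver is missing. The obstacle is in Lemma 3: two resources that share many edges cannot be sampled independently of each other. Is there an $O(\log\log A)$-round algorithm for multi-slot GSP?

(ii) *Optimality for one slot.* Assadi et al. [2025] show that $\Theta(\log\log n)$ passes are necessary and sufficient for approximate matching in dynamic edge streams with near-linear space. Their lower bound does not directly cover our model, in which each impression type is stored whole. Can Theorem 1 be improved?

## References

S. Agrawal, M. Zadimoghaddam, and V. Mirrokni. Proportional allocation: Simple, distributed, and diverse matching with high entropy. In *ICML*, 2018.

K. J. Ahn and S. Guha. Linear programming in the semi-streaming model with application to the maximum matching problem. *Information and Computation*, 222, 2013.

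N. Alon, N. Nisan, R. Raz, and O. Weinstein. Welfare maximization with limited interaction. In *FOCS*, 2015.

S. Assadi. Simple round compression for parallel vertex cover. Preprint, 2017a.

S. Assadi. Combinatorial auctions do need modest interaction. In *EC*, 2017b.

S. Assadi. A simple $(1-\epsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. In *SOSA*, 2024.

S. Assadi, M. Bateni, A. Bernstein, V. Mirrokni, and C. Stein. Coresets meet EDCS: Algorithms for matching and vertex cover on massive graphs. In *SODA*, 2019.

S. Assadi, S. Behnezhad, C. Konrad, K. K. Naidu, and J. Sundaresan. Settling the pass complexity of approximate matchings in dynamic graph streams. In *SODA*, 2025.

S. Assadi and S. Khanna. Tight bounds on the round complexity of the distributed maximum coverage problem. In *SODA*, 2018.

S. Assadi, S. C. Liu, and R. E. Tarjan. An auction algorithm for bipartite matching in streaming and massively parallel computation models. In *SOSA*, 2021.

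B. Awerbuch and R. Khandekar. Stateless distributed gradient descent for positive linear programs. In *STOC*, 2008.

M. Bateni, D. F. Ciocan, V. Farias, and V. Mirrokni. A distributed solver for massive scale resource allocation linear programs. Manuscript.

M. Braverman and R. Oshman. A rounds vs. communication tradeoff for multi-party set disjointness. In *FOCS*, 2017.

R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms*, 20(3), 2002.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

A. Czumaj, J. Łącki, A. Mądry, S. Mitrović, K. Onak, and P. Sankowski. Round compression for parallel matching algorithms. In *STOC*, 2018.

J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

S. Dobzinski, N. Nisan, and S. Oren. Economic efficiency requires interaction. In *STOC*, 2014.

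J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan, and M. Pál. Online ad assignment with free disposal. In *WINE*, 2009.

M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3, 1956.

M. Ghaffari, T. Gouleakis, C. Konrad, S. Mitrović, and R. Rubinfeld. Improved massively parallel computation algorithms for MIS, matching, and vertex cover. In *PODC*, 2018.

M. Ghaffari, C. Grunau, and S. Mitrović. Massively parallel algorithms for $b$-matching. In *SPAA*, 2022.

P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 56(1), 2010.

J. Łącki, S. Mitrović, S. Ramachandran, and W.-H. Sheu. Faster MPC algorithms for approximate allocation in uniformly sparse graphs. In *SPAA*, 2025.

Q. C. Liu, Y. Ke, and S. Khuller. Scalable auction algorithms for bipartite maximum matching problems. In *APPROX/RANDOM*, 2023.

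M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. In *STOC*, 1993.
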